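# THE LAST ITERATE OF PROXIMAL AND CONTRACTION METHODS FOR MONOTONE VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal and contraction method and Tseng's forward-backward-forward method for finding a zero of $\mathcal A+f$ in a real Hilbert space, where $\mathcal A$ is maximal monotone, $f$ is monotone and $L$-Lipschitz on the whole space, and a zero exists. The methods use a constant stepsize $\mu\in(0,1/L)$ and no inertia, anchoring or additional projection. The best of their first $N$ residuals is known to be $O(N^{-1/2})$. We prove that the last residual has a dimension-free polynomial rate, but that its worst-case exponent is strictly smaller than $1/2$ for every such stepsize and every relaxation parameter $\gamma\in(0,2)$. For fixed $\gamma$, the loss in the exponent has exact order $(\mu L)^4$. The lower bound holds for variational inequalities over a linear subspace, in dimension $O(N)$. Applications to prediction stepsize rules and to the hybrid proximal extragradient method are given.

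**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K15.

**Keywords:** Monotone variational inclusion problem, proximal and contraction method, Tseng's method, last iterate, rate of convergence.

## 1. Introduction

Throughout, $\mathcal H$ denotes a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a maximal monotone operator $\mathcal A:\mathcal H\to2^{\mathcal H}$ and a monotone, $L$-Lipschitz mapping $f:\mathcal H\to\mathcal H$, the monotone variational inclusion problem reads:
$$\text{Find } z\in\mathcal H \text{ such that } 0\in\mathcal A(z)+f(z).\tag{1.1}$$
Its solution set $\Omega$ is assumed to be nonempty. When $\mathcal A$ is the normal cone of a closed convex set, (1.1) is a variational inequality.

For $f=0$, the basic algorithm is the proximal point method. Its residuals are nonincreasing and square summable, so the $N$-th residual is $O(N^{-1/2})$ (see Brézis and Lions [2], and Gu and Yang [9] for the exact constant).

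For variational inequalities, He [10], Solodov and Tseng [15] and Sun [16] introduced projection and contraction methods. Zhang and Wang [23] studied the following version for (1.1), with $\gamma\in(0,2)$:
$$\begin{cases}u_n=J^{\mathcal A}_\mu(x_n-\mu f(x_n)),\\ d_n=x_n-u_n-\mu(f(x_n)-f(u_n)),\\ x_{n+1}=x_n-\gamma\beta_nd_n,\qquad \beta_n=\langle x_n-u_n,d_n\rangle/\|d_n\|^2.\end{cases}\tag{1.2}$$
Tseng's method [19] replaces the last line by
$$x_{n+1}=x_n-d_n.\tag{1.3}$$
Both converge weakly when $\sigma:=\mu L<1$. Abuchu, Ugwunnadi and Narain [1] combined (1.2) with inertia, a shrinking step and the resolvent of a pseudocontractive mapping, and studied strong convergence under prediction stepsize conditions. They stress the influence of the stepsize on efficiency, but give no rate.

The classical rates for these methods concern an average of the iterates or the best iterate. Cai, Gu and He [4] proved an ergodic $O(1/N)$ rate for projection and contraction methods. Monteiro and Svaiter [12] proved ergodic and best-iterate rates for the hybrid proximal extragradient method of Solodov and Svaiter [14], which contains (1.3); see also the survey [17].

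For the extragradient method, the last iterate has the same $O(N^{-1/2})$ residual rate as the best one. Golowich et al. [7] proved this for equations under additional smoothness, Gorbunov, Loizou and Gidel [8] removed that assumption, and Cai, Oikonomou and Zheng [5] treated variational inequalities. Last-iterate rates for (1.1) are also available for anchored methods [6, 18]. We know of no last-iterate rate for (1.2) or (1.3) on the general problem (1.1). Since (1.3) is the extragradient method when $\mathcal A=0$, one would expect the exponent $1/2$, at least for small stepsizes.

Motivated by these results, we show that this expectation is false, and we determine the order of the loss. Let $\mathcal R_N$ be the supremum of $\|x_N-u_N\|/\operatorname{dist}(x_0,\Omega)$ over all Hilbert spaces, all problems (1.1) with $\mu L=\sigma$, and all $x_0\notin\Omega$. Put
$$\kappa(\gamma,\sigma):=\sup\{t:\mathcal R_N=O(N^{-t})\}.\tag{1.4}$$
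We prove that, for all $\gamma\in(0,2)$ and $\sigma\in(0,1)$,
$$\kappa(\gamma,\sigma)>0,\qquad c_0\min\Big\{1,\frac{\sigma^4}{(2-\gamma)^2}\Big\}\le\frac12-\kappa(\gamma,\sigma)\le C_\gamma\sigma^4,\tag{1.5}$$
where $c_0>0$ is absolute and $C_\gamma$ depends only on $\gamma$. The same statement, with $\gamma=1$, holds for (1.3).

Our proofs borrow several tools. Positivity of $\kappa$ uses Widman's hole-filling argument [20] from elliptic regularity. The bound $C_\gamma\sigma^4$ compares each iterate with weighted averages of earlier ones, in the spirit of Zames and Falb [22] and Zamani and Glineur [21]. For the lower bound, we construct a trajectory that passes energy from slow rotations to faster ones, so that the residual grows up to the final step. We then extend the data to an operator by Kirszbraun's theorem, as in [13].

## 2. Preliminaries

This section collects the notions and the two lemmas needed below.

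**Definition 2.1.** An operator $M:\mathcal H\to2^{\mathcal H}$ is called:

(a) *monotone* if $\langle w-w',u-u'\rangle\ge0$ whenever $w\in M(u)$ and $w'\in M(u')$;

(b) *maximal monotone* if, in addition, it has no proper monotone extension. Its *resolvent* $J^M_\mu=(I+\mu M)^{-1}$, $\mu>0$, is then single-valued and everywhere defined.

The normal cone $N_{\mathcal C}$ of a closed subspace $\mathcal C$ equals $\mathcal C^\perp$ on $\mathcal C$. Its resolvent is the orthogonal projection onto $\mathcal C$.

**Lemma 2.2.** ([11, 13]) *Let $L>0$ and $D\subset\mathcal H$, and let $g:D\to\mathcal H$ satisfy*
$$L\langle g(x)-g(y),x-y\rangle\ge\|g(x)-g(y)\|^2,\qquad x,y\in D.$$
*Then $g$ extends to a monotone, $L$-Lipschitz mapping on $\mathcal H$.*

Indeed, the hypothesis says that $I-2g/L$ is nonexpansive, and Kirszbraun's theorem gives a nonexpansive extension to $\mathcal H$.

The next lemma follows from known properties of enlargements of monotone operators. We include a direct proof.

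**Lemma 2.3.** (cf. [3, 12]) *If $f:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, then for $a,b\in\mathcal H$ and $t\in[0,1]$,*
$$\|(1-t)f(a)+tf(b)-f((1-t)a+tb)\|^2\le L\langle f(a)-f(b),a-b\rangle.$$

*Proof.* Put $m=(1-t)a+tb$, $y=(1-t)f(a)+tf(b)$, $g=y-f(m)$ and $x=m+g/(2L)$. Averaging the monotonicity inequalities for $(a,x)$ and $(b,x)$ gives
$$t(1-t)\langle f(a)-f(b),a-b\rangle\ge\langle y-f(x),x-m\rangle\ge\frac{\|g\|^2}{4L}.$$
Since $t(1-t)\le1/4$, the claim follows. □

## 3. Main results

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For vectors, $O(\cdot)$ refers to the norm.

**Assumption 3.1.**

(A1) $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximal monotone;

(A2) $f$ is monotone and $L$-Lipschitz on all of $\mathcal H$;

(A3) $\Omega\ne\emptyset$;

(A4) $\gamma\in(0,2)$ and $\sigma=\mu L\in(0,1)$.

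**Algorithm 3.2.** Choose $x_0\in\mathcal H$ and one of the rules (PC), (T) below. For $n\ge0$:

**Step 1.** Compute $u_n$, $d_n$ and $\beta_n$ as in (1.2), with $\beta_n=1$ if $d_n=0$.

**Step 2.** Set $x_{n+1}=x_n-h_nd_n$, where
$$\text{(PC)}\quad h_n=\gamma\beta_n,\qquad\qquad\text{(T)}\quad h_n=1.$$
Under rule (T) we put $\gamma=1$.

Replacing $(\mathcal A,f)$ by $(\mu\mathcal A,\mu f)$, we assume in this section that $\mu=1$ and $L=\sigma$. For Algorithm 3.2 we write $M=\mathcal A+f$, $w_n=d_n$ and $e_n=f(x_n)-f(u_n)$. Our first theorem uses only the following properties, where $K\ge1$:
$$w_n\in M(u_n),\qquad x_{n+1}=x_n-h_nw_n,\tag{3.1}$$
$$\frac1K\le h_n\le K,\quad\|x_n-u_n\|\le K\|w_n\|,\quad\langle x_n-u_n,w_n\rangle\ge\Big(\frac{h_n}2+\frac1K\Big)\|w_n\|^2.\tag{3.2}$$

**Lemma 3.3.**

(i) *Under Assumption 3.1, Algorithm 3.2 satisfies (3.1) and (3.2) with $K=K(\gamma,\sigma)$, and*
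$$(1-\sigma)\|x_n-u_n\|\le\|w_n\|\le(1+\sigma)\|x_n-u_n\|.$$

(ii) *If $M$ is monotone, $0\in M(z)$, and (3.1), (3.2) hold, then $\|x_n-z\|\le\|x_0-z\|$ and $\sum_nh_n\|w_n\|^2\le\frac K2\|x_0-z\|^2$.*

*Proof.* (i) Since $x_n-f(x_n)-u_n\in\mathcal A(u_n)$, we have (3.1). With $r=x_n-u_n$, the norm bounds follow from $w_n=r-e_n$ and $\|e_n\|\le\sigma\|r\|$. Moreover,
$$(1+\sigma^2)\langle r,w_n\rangle-\|w_n\|^2=\sigma^2\|r\|^2-\|e_n\|^2+(1-\sigma^2)\langle r,e_n\rangle\ge0.$$
Thus $(1+\sigma^2)^{-1}\le\beta_n\le(1-\sigma)^{-1}$, which gives (3.2) under either rule.

(ii) From $\langle w_n,u_n-z\rangle\ge0$ and (3.2) we get $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\frac2Kh_n\|w_n\|^2$. □

**Theorem 3.4.** *For every $K\ge1$ there are $C,\kappa_0>0$ with the following property. If $M$ is monotone, $0\in M(z)$, and (3.1), (3.2) hold, then*
$$\|w_N\|\le C\|x_0-z\|N^{-\kappa_0},\qquad N\ge1.$$

*Proof.* All constants depend only on $K$. Let $t_k=\sum_{j<k}h_j$. For $t\in[t_k,t_{k+1})$ put
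$$w(t)=w_k,\qquad x(t)=x_k-(t-t_k)w_k,\qquad\rho(t)=x(t)-u_k.$$
By (3.2),
$$\|\rho(t)\|\le2K\|w(t)\|,\qquad\int_{t_k}^{t_{k+1}}\langle\rho,w\rangle\ge\frac1K\int_{t_k}^{t_{k+1}}\|w\|^2.\tag{3.3}$$
Write $\Delta_ly(t)=y(t)-y(t-l)$. Monotonicity gives, for almost every $t>l$,
$$\frac12\frac d{dt}\|\Delta_lx\|^2=-\langle\Delta_lw,\Delta_lx\rangle\le-\langle\Delta_lw,\Delta_l\rho\rangle.\tag{3.4}$$

Let $T=t_N$ and $S(\tau)=\int_{|t-T|\le\tau}\|w\|^2$. Consider $\tau_0\le\tau\le T/4$, and put
$$B=128K^3,\qquad\ell=\sqrt{B\tau},\qquad\Sigma=S(4\tau)-S(\tau).$$
Here $\tau_0$ is a large constant, so that $K\le\ell\le\tau/8$. Let $\chi$ be the tent function supported on $[T-3\tau,T+2\tau]$ with peak value $1$ at $T-2\tau$. Set
$$\mathcal I=\int\chi(t)\int_0^\ell\langle\Delta_lw,\Delta_l\rho\rangle\,dl\,dt,\qquad D=\int_{|t-T|\le2\tau}\int_0^\ell\|\Delta_lx\|^2\,dl\,dt.$$
Cauchy–Schwarz gives $\int_{T-3\tau}^{T-2\tau}\|\Delta_lx\|^2\le l^2\Sigma$. Multiplying (3.4) by $\chi$ and integrating by parts, we obtain
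$$\mathcal I\le B\ell\Sigma-\frac{B}{8\ell^2}D.\tag{3.5}$$

To bound $\mathcal I$ from below, substitute $t+l$ for $t$ in the term containing $\rho(t-l)$, and use $|\chi(t+l)-\chi(t)|\le\ell/\tau$. With $Z(t)=x(t+\ell)-x(t-\ell)$, this gives
$$\mathcal I=\int\chi\,\langle\rho,2\ell w+Z\rangle\,dt+O(S(4\tau)).$$
The function $\chi$ varies by at most $K/\tau$ on each $[t_k,t_{k+1}]$, and $\chi\ge1/4$ on $[T-\tau,T+\tau]$. Also $|\langle\rho,Z\rangle|\le\frac\ell K\|w\|^2+\frac{K^3}\ell\|Z\|^2$. Hence (3.3) yields
$$\mathcal I\ge\frac\ell{4K}S(\tau)-\frac{K^3}\ell\int\chi\|Z\|^2-CS(4\tau).\tag{3.6}$$

The region $|t-T|\ge3\tau/2$ contributes at most $4\ell^2\Sigma$ to $\int\chi\|Z\|^2$. On the remaining region, write
$$Z(t)=\Delta_\ell x(t+\ell)+\Delta_\ell x(t),\qquad\Delta_\ell x(t)=\Delta_lx(t)+\Delta_{\ell-l}x(t-l),$$
and average over $l\in[0,\ell]$. This bounds its contribution by $16D/\ell$. By the choice of $B$, the terms in $D$ cancel when (3.5) and (3.6) are combined. We are left with
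$$\frac\ell{4K}S(\tau)\le C\ell\Sigma+C(S(\tau)+\Sigma).$$
For large $\tau_0$, this gives $S(\tau)\le C'\Sigma$, that is,
$$S(\tau)\le\frac{C'}{C'+1}S(4\tau).$$
Define $\kappa_0$ by $4^{-2\kappa_0}=C'/(C'+1)$. If $T\ge4\tau_0$, iteration and Lemma 3.3(ii) give $S(\tau_0)\le CT^{-2\kappa_0}\|x_0-z\|^2$. The claim follows because $\|w_N\|^2\le KS(\tau_0)$ and $T\ge N/K$. If $T<4\tau_0$, it follows directly from Lemma 3.3(ii). □

We next estimate the exponent for small $\sigma$. Translate a solution to the origin and put $R=\|x_0\|$. For $\sigma\le1/2$, Algorithm 3.2 satisfies
$$x_k=u_k+w_k+e_k,\qquad\|e_k\|\le2\sigma\|w_k\|,\qquad|h_k-\gamma|\le4\sigma.\tag{3.7}$$
In the next two lemmas, $\sigma\le\sigma_0(\gamma)$ is sufficiently small and all constants depend only on $\gamma$. Then (3.7) implies (3.2), so $\|x_k\|\le R$ and $\sum_k\|w_k\|^2\le CR^2$. With $\eta=(2-\gamma)/16$, we also have $1-h_k/2\ge4\eta$.

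Fix $N\ge1$ and $\alpha\in(0,1/4]$. Define positive numbers $\ell_k$ backwards, and associated weights, by
$$\ell_{N+1}=\sigma^{-2},\quad\ell_k-\frac{\eta h_k}{\ell_k}=\ell_{k+1},\quad\nu_k=\frac{h_k}{\ell_k},\quad B_k=\frac{\ell_k^{2\alpha}}{\ell_k+\eta},\quad\chi_k=B_k\nu_k.$$
Since $\ell_k^2-\ell_{k+1}^2\ge\eta h_k$, we have $\ell_0^2\ge cN$. Moreover,
$$\nu_k\le2\sigma^2,\qquad1\le\frac{B_{k+1}}{B_k}\le\frac{\ell_k}{\ell_{k+1}}\le1+\sigma^2\nu_k,\qquad\chi_k\asymp\ell_k^{2\alpha-2}.\tag{3.8}$$

For any sequence $(y_k)$, put
$$\bar y_0=0,\qquad\bar y_{k+1}=(1-\nu_k)\bar y_k+\nu_ky_k,\qquad\tilde y_k=y_k-\bar y_k.$$
With the convention $y_{-1}=0$, we have $\bar y_k=\sum_{j=-1}^{k-1}\pi_{jk}y_j$. The weights sum to one and are given by
$$\pi_{-1,k}=\Pi_k:=\prod_{0\le i<k}(1-\nu_i),\qquad\pi_{jk}=\nu_j\Pi_k/\Pi_{j+1}\quad(j\ge0).$$
Let $m_{jk}=\langle w_k-w_j,u_k-u_j\rangle\ge0$. Summing over $0\le k\le N$, define
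$$\mathbf G=\sum\chi_k\|w_k\|^2,\quad\mathbf S=\sum\chi_k\|\tilde w_k\|^2,\quad\mathbf E=\sum\chi_k\|\tilde e_k\|^2,\quad\mathbf M=\sum\chi_k\sum_{j<k}\pi_{jk}m_{jk}.$$

**Lemma 3.5.** *Let $M$ be monotone with $0\in M(0)$, and let (3.1), (3.7) hold with $\sigma\le\sigma_0(\gamma)$. Then:*

(i) *$\sum_{k>j}\chi_k\pi_{jk}\le\frac43\chi_j$ for $j\ge0$, $\ \chi_k\Pi_k\le C\chi_0$, and $\sum_{j<k}\chi_k\pi_{jk}\|w_k-w_j\|^2\le3\mathbf S$;*

(ii) *$\mathbf M+\mathbf S+\alpha\mathbf G\le C(\mathbf E+\chi_0R^2)$.*

*Proof.* (i) By (3.8), $B_k(1-\nu_k/4)\le B_{k-1}$. Suppose that $a_0=0$ and $0\le a_{k+1}\le(1-t\nu_k)a_k+\nu_ky_k$. Multiplying by $B_k$ and summing gives
$$\Big(t-\frac14\Big)\sum\chi_ka_k\le\sum\chi_ky_k.\tag{3.9}$$
The case $t=1$ proves the first claim. By convexity, it also gives, for any vector sequence,
$$\sum\chi_k\|\bar y_k\|^2\le\frac43\sum\chi_k\|y_k\|^2.\tag{3.10}$$
The numbers $D_k=B_k\Pi_k/\ell_k$ satisfy $D_{k+1}\le(1-\nu_k/2)D_k$. This proves the second claim, and shows that
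$$D_N+\sum_{k<N}\nu_kD_k\le2D_0\le C\chi_0.\tag{3.11}$$

Put $M_k=\sum_{j<k}\pi_{jk}m_{jk}$ and $V_k=\frac12\sum_{i,j<k}\pi_{ik}\pi_{jk}m_{ij}\ge0$. Expanding the inner products gives
$$M_k=\langle\tilde w_k,\tilde u_k\rangle+V_k,\qquad V_{k+1}=(1-\nu_k)^2V_k+\nu_k(1-\nu_k)M_k.$$
By (3.9) with $t=7/4$, we have $\sum\chi_kV_k\le\frac23\mathbf M$. Therefore
$$\sum\chi_k\langle\tilde w_k,\tilde u_k\rangle\ge\frac13\mathbf M.\tag{3.12}$$
The same argument with $w$ in place of $u$ proves the third claim.

(ii) Let $Q_k=\tilde x_k+(\ell_k+\eta)\bar w_k$. From $\ell_k\nu_k=h_k$ and $\ell_{k+1}=\ell_k-\eta\nu_k$ we get
$$Q_0=x_0,\qquad Q_{k+1}=(1-\nu_k)Q_k+\eta\nu_k(1-\nu_k)\tilde w_k.$$
Thus $\|Q_k\|\le CR$, and so $\|\bar w_k\|\le CR/\ell_k$. By (3.10), we can also write $Q_k=\Pi_kx_0+q_k$ with $\sum\chi_k\|q_k\|^2\le\frac43\eta^2\mathbf S$. By (3.7),
$$\tilde u_k=\Pi_kx_0+q_k-(\ell_k+\eta)\bar w_k-\tilde w_k-\tilde e_k.\tag{3.13}$$

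We insert (3.13) into (3.12). For the first term, use $|B_k\Pi_k-B_{k+1}\Pi_{k+1}|\le\nu_kB_k\Pi_k$. Summation by parts and (3.11) give
$$\sum\chi_k\Pi_k\langle\tilde w_k,x_0\rangle=\sum B_k\Pi_k\langle\bar w_{k+1}-\bar w_k,x_0\rangle\le C\chi_0R^2.$$
The second term contributes at most $\sqrt{4/3}\,\eta\mathbf S$. For the third term,
$$\chi_k(\ell_k+\eta)\langle\tilde w_k,\bar w_k\rangle=\frac{\ell_k^{2\alpha}}2\big(\|\bar w_{k+1}\|^2-\|\bar w_k\|^2\big)-\frac{h_k+\eta\nu_k}2\chi_k\|\tilde w_k\|^2.$$
We sum this by parts, using $\bar w_0=0$ and $\ell_{k-1}^{2\alpha}-\ell_k^{2\alpha}\ge c\alpha\chi_k$. Since $1-h_k/2\ge4\eta$, we arrive at
$$\frac13\mathbf M+2\eta\mathbf S+c\alpha\sum\chi_k\|\bar w_k\|^2\le\sqrt{\mathbf S\mathbf E}+C\chi_0R^2.$$
Young's inequality and $w_k=\tilde w_k+\bar w_k$ give (ii). □

The immediate bound $\mathbf E\le C\sigma^2\mathbf G$ would give a loss of order $\sigma^2$. The next lemma improves it by using the behaviour of $f$ away from the iterates.

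**Lemma 3.6.** *Under Assumption 3.1 with $\sigma\le\sigma_0(\gamma)$, Algorithm 3.2 satisfies*
$$\mathbf E\le C\big(\sigma\mathbf M+\sigma\mathbf S+\sigma^2\sqrt{\mathbf S\mathbf G}+\sigma^4\mathbf G+\chi_0R^2\big).$$

*Proof.* Let $J=\lceil1/\gamma\rceil$ and $t=1/(J\gamma)\in(0,1]$. For $k\ge J$, put
$$\delta_k=\sum_{i=k-J}^{k-1}\|w_i-w_k\|,\qquad\zeta_k=\delta_k+\sigma\|w_k\|.$$
Since $w_{i+1}-w_i=\tilde w_{i+1}-(1-\nu_i)\tilde w_i$, we have $\sum_{k\ge J}\chi_k\delta_k^2\le C\mathbf S$. From (3.1) and (3.7),
$$u_{k-J}-u_k=J\gamma w_k+O(\zeta_k),\qquad x_k=(1-t)u_k+tu_{k-J}+O(\zeta_k).\tag{3.14}$$
Monotonicity of $\mathcal A$ gives $\langle f(u_k)-f(u_j),u_k-u_j\rangle\le m_{jk}$ for $j,k\ge0$. Hence Lemma 2.3 yields
$$e_k=t\big(f(u_{k-J})-f(u_k)\big)+O\big(\sigma\zeta_k+\sqrt{\sigma m_{k-J,k}}\big).$$

For $J\le j<k$, apply Lemma 2.3 at the midpoints of $[u_{k-J},u_j]$ and $[u_{j-J},u_k]$. We get
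$$\begin{aligned}&\|f(u_{k-J})-f(u_k)-f(u_{j-J})+f(u_j)\|\\&\qquad\le\sigma\|u_{k-J}-u_k-u_{j-J}+u_j\|+2\sqrt{\sigma m_{k-J,j}}+2\sqrt{\sigma m_{j-J,k}}.\end{aligned}$$
Together with (3.14), these estimates give
$$\begin{aligned}\|e_k-e_j\|^2\le{}&C\sigma^2\big(\|w_k-w_j\|^2+\zeta_k^2+\zeta_j^2\big)+C\sigma(m_{k-J,j}+m_{j-J,k})\\&+C\sigma(m_{k-J,k}+m_{j-J,j}).\end{aligned}\tag{3.15}$$

By convexity, $\mathbf E\le\sum_{j<k}\chi_k\pi_{jk}\|e_k-e_j\|^2$. The terms with $j<J$ contribute at most $C\chi_0R^2$, by Lemma 3.5(i) and $\sum_{j<J}\pi_{jk}\le C\Pi_k$. For the other terms we use (3.15). By (3.8), the weight $\chi_k\pi_{jk}$ changes by a bounded factor when its indices move by at most $J$ within $0\le j<k\le N$. Thus the terms $m_{k-J,j}$ and $m_{j-J,k}$ sum to at most $C\mathbf M$. Lemma 3.5(i) now gives
$$\mathbf E\le C\Big(\sigma^2\mathbf S+\sigma^4\mathbf G+\sigma\mathbf M+\sigma\sum_{k\ge J}\chi_km_{k-J,k}+\chi_0R^2\Big).\tag{3.16}$$

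Finally, by (3.14),
$$0\le m_{k-J,k}\le\frac{J\gamma}2\big(\|w_{k-J}\|^2-\|w_k\|^2\big)+C\delta_k\zeta_k.$$
Sum this with the weights $\ell_k^{2\alpha-2}\asymp\chi_k$, whose consecutive ratios are $1+O(\sigma^4)$. The result is
$$\sum_{k\ge J}\chi_km_{k-J,k}\le C\big(\chi_0R^2+\sigma^4\mathbf G+\mathbf S+\sigma\sqrt{\mathbf S\mathbf G}\big).$$
Substitution in (3.16) completes the proof. □

**Theorem 3.7.** *Under Assumption 3.1, Algorithm 3.2 satisfies*
$$\|x_N-u_N\|\le C(\gamma,\sigma)\operatorname{dist}(x_0,\Omega)\,N^{-1/2+C_\gamma\sigma^4},\qquad N\ge1,$$
*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* For small $\sigma$, Lemmas 3.5 and 3.6 and Young's inequality give
$$\alpha\mathbf G\le C_\gamma(\sigma^4\mathbf G+\chi_0R^2),$$
with $C_\gamma$ independent of $\alpha$. Choose $\alpha=2C_\gamma\sigma^4$, which is at most $1/4$ for small $\sigma$. Then
$$\chi_N\|w_N\|^2\le\mathbf G\le\sigma^{-4}\chi_0R^2.$$
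Here $\chi_0\le CN^{\alpha-1}$, and $\chi_N$ is bounded below in terms of $\gamma$ and $\sigma$. The solution placed at the origin was arbitrary, so the claim follows for $\sigma\le\sigma_0(\gamma)$. For larger $\sigma$, enlarge $C_\gamma$ until $C_\gamma\sigma_0^4\ge1/2$ and use Lemma 3.3. □

We turn to the lower bound. The slow trajectory is built from rescaled copies of one profile.

**Lemma 3.8.** *For each $\alpha\in(0,1/4]$ there is a smooth $G:[0,\infty)\to\mathbb C$ such that $G(z)=e^z$ on $[0,1/8]$, $G=0$ on $[1,\infty)$, and $|G'-G|$ is bounded by an absolute constant. It can be chosen so that*
$$F(\xi):=i\,(G'-G)(\xi^2)\,\overline{G(\xi^2)}\,\xi^{2\alpha-2},\qquad\xi>0,$$
*satisfies, for all $t\in\mathbb R$,*
$$\operatorname{Re}F\ge0,\qquad\int\xi\operatorname{Im}F\,d\xi=0,\qquad\operatorname{Re}\int(1-e^{i\xi t})F\,d\xi\ge\min\{t^2,1\}.\tag{3.17}$$
*In particular, $\int\operatorname{Re}F\ge1$.*

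*Proof.* Fix a smooth nonincreasing function $\varphi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Fix a smooth nonzero $\psi\ge0$ supported in $(1/8,1/4)$. For $g=e^z\varphi+r\psi$, the integral
$$\int_0^\infty(g'-g)g\,z^{\alpha-1}dz$$
is a quadratic polynomial in $r$ with uniformly bounded coefficients. Its constant term is negative, and its leading coefficient is
$$\int\psi^2\Big(\frac{1-\alpha}{2z}-1\Big)z^{\alpha-1}dz\ge\frac12\int\psi^2.$$
Let $r$ be its positive root, which is bounded by an absolute constant.

For $B>0$, put $G(z)=g(z)\exp(-iB\int_0^z\psi)$. Then
$$F(\xi)=\big(B\psi g^2+i(g'-g)g\big)(\xi^2)\,\xi^{2\alpha-2},$$
so the first two assertions in (3.17) hold. The vanishing moment gives
$$\Big|\int\sin(\xi t)\operatorname{Im}F\Big|\le C\min\{|t|^3,1\}.$$
Since $g\ge1$ on the support of $\psi$,
$$\int(1-\cos\xi t)\operatorname{Re}F\ge B\int(1-\cos\xi t)\psi(\xi^2)\,d\xi\ge cB\min\{t^2,1\}.$$
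The last inequality follows from Taylor's formula near $0$, positivity for $t\ne0$, and the Riemann–Lebesgue lemma. Both $c$ and $C$ are absolute, so a large absolute $B$ gives (3.17). Letting $t\to\infty$ gives the final claim. □

Fix $\alpha\in(0,1/4]$, $\lambda\in(0,1]$ and $s\in(0,1/4]$. Constants may now depend on these numbers, but not on $N$ or on the large parameter $\tau_*$. Put
$$\mathcal T=[\tau_*,\tau_*+3(N+1)],\qquad\ell(\tau)=\sqrt{\lambda\tau},\qquad\omega_0=4^{-1/(2\alpha)}/\ell(\max\mathcal T).$$
Let $V=L^2([\omega_0,s];\mathbb C)$, with the real inner product $\operatorname{Re}\int a\bar b\,d\omega$. Let $\Lambda$ be multiplication by $i\omega$. It is skew-adjoint and invertible, and $\|\Lambda\|\le s$. For $\tau\in\mathcal T$, define elements of $V$ by
$$p(\tau)=e^{i\omega\tau}\omega^{\alpha-3/2}G(\lambda\omega^2\tau),\qquad v(\tau)=\Lambda p(\tau),$$
$$a(\tau)=i\lambda e^{i\omega\tau}\omega^{\alpha-1/2}(G'-G)(\lambda\omega^2\tau).$$
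The variable $\tau$ will decrease as the iteration proceeds.

**Lemma 3.9.** *Let $\tau_*$ be sufficiently large, independently of $N$. For $\tau,\tau'\in\mathcal T$, put $\ell=\ell(\tau)$ and $\varrho=\min\{1,|\tau-\tau'|/\ell\}$. Then:*

(i) *$\langle a(\tau),v(\tau)\rangle=0$, $\ \|v(\tau)\|\asymp\ell^{-\alpha}$, and $\|a(\tau)\|^2\le C_0\lambda^2\alpha\|v(\tau)\|^2$, where $C_0$ is absolute;*

(ii) *if $\tau'\ge\tau-\ell$, then $\|v(\tau)-v(\tau')\|+\|a(\tau)-a(\tau')\|\le C\varrho\ell^{-\alpha}$;*

(iii) *if $0<h\le3$, $\tau-h\in\mathcal T$ and $u=\Lambda^{-1}(p(\tau)-p(\tau-h))/h$, then*
$$p(\tau)-u=\Big(\lambda+\frac h2\Big)v(\tau)+a(\tau)+O(\ell^{-1-\alpha}),\qquad\Lambda u=v(\tau)+O(\ell^{-1-\alpha});$$

(iv) *$\langle a(\tau),p(\tau)\rangle\ge0$ and $\langle a(\tau),p(\tau)-p(\tau')\rangle\ge c\varrho^2\ell^{1-2\alpha}-C\ell^{-1-2\alpha}$;*

(v) *if $\tau'\ge\tau$, then $\langle a(\tau)-a(\tau'),p(\tau)-p(\tau')\rangle\ge c\varrho^2\ell^{1-2\alpha}$.*

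*Proof.* We use the substitution $\xi=\ell\omega$. For large $\tau_*$, the interval $[\ell\omega_0,\ell s]$ contains $[8^{-1/2},1]$, and hence the support of $(G'-G)(\xi^2)$. We also use the following fact: for $j\ge0$, a function bounded by $\omega^{\alpha-1/2+j}$ and supported in $\omega\le2/\ell$ has norm $O(\ell^{-\alpha-j})$.

(i) We have $\langle a,v\rangle=\lambda\ell^{-2\alpha}\int\xi\operatorname{Im}F=0$. The quantity $\|a\|^2$ is at most an absolute multiple of $\lambda^2\ell^{-2\alpha}$. Also $\|v\|=O(\ell^{-\alpha})$, and
$$\|v\|^2\ge\ell^{-2\alpha}\,\frac{8^{-\alpha}-(\omega_0\ell)^{2\alpha}}{2\alpha}\ge\frac{\ell^{-2\alpha}}{8\alpha}.$$

(ii) Differentiation gives $\|v'(\tau)\|+\|a'(\tau)\|=O(\ell^{-1-\alpha})$. Combine this with (i).

(iii) This follows from the expansion
$$e^{-i\omega h}G(z-\lambda\omega^2h)=\Big(1-i\omega h-\frac{\omega^2h^2}2\Big)G(z)-\lambda\omega^2hG'(z)+O(\omega^3h)$$
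at $z=\lambda\omega^2\tau$. The remainder vanishes for $\omega>2/\ell$.

(iv) With $t=(\tau-\tau')/\ell$,
$$\langle a(\tau),p(\tau')\rangle=\lambda\ell^{1-2\alpha}\operatorname{Re}\int e^{i\xi t}\,i(G'-G)(\xi^2)\,\overline{G(\xi^2\tau'/\tau)}\,\xi^{2\alpha-2}d\xi.$$
In particular, $\langle a(\tau),p(\tau)\rangle\ge\lambda\ell^{1-2\alpha}$. Since $zG'(z)$ is bounded, integration by parts shows that the integral is $O(1/|t|)$, uniformly in $\tau'/\tau$. This proves (iv) when $|t|\ge t_0$, for a suitable constant $t_0\ge1$.

For $|t|\le t_0$, replacing $G(\xi^2\tau'/\tau)$ by $G(\xi^2)$ changes the integral by $O(|\tau-\tau'|/\tau)=O(\varrho/\ell)$. By (3.17),
$$\langle a(\tau),p(\tau)-p(\tau')\rangle\ge\lambda\ell^{1-2\alpha}(\varrho^2-C\varrho/\ell),$$
and Young's inequality proves (iv).

(v) Adding (iv) for $(\tau,\tau')$ and $(\tau',\tau)$ proves the claim when $\varrho\ell$ exceeds a large constant. Otherwise $\tau'-\tau=\varrho\ell$ is bounded, and
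$$a(\tau')-a(\tau)=\varrho\ell\big(\Lambda a(\tau)+O(\ell^{-2-\alpha})\big),\qquad p(\tau')-p(\tau)=\varrho\ell\big(v(\tau)+O(\ell^{-1-\alpha})\big).$$
Their inner product is $\varrho^2\ell^2\big(\langle\Lambda a,v\rangle+O(\ell^{-2-2\alpha})\big)$. Finally,
$$\langle\Lambda a,v\rangle=\lambda\ell^{-1-2\alpha}\int\xi^2\operatorname{Re}F\ge\frac\lambda8\ell^{-1-2\alpha}.\qquad\square$$

**Theorem 3.10.** *There is an absolute constant $c_0>0$ with the following property. Fix either rule in Algorithm 3.2 and parameters satisfying (A4), and put*
$$\varepsilon=c_0\min\{1,\sigma^4/(2-\gamma)^2\}.$$
*For every $N\ge1$ there exist a Euclidean space of dimension at most $14(N+1)$, a subspace $\mathcal C$, a monotone $\sigma$-Lipschitz mapping $f$ with $f(0)=0$, and $x_0\ne0$, such that the algorithm with $\mathcal A=N_{\mathcal C}$ and $\mu=1$ satisfies*
$$2\|x_N-u_N\|\ge\operatorname{dist}\big(0,(\mathcal A+f)(u_N)\big)\ge c(\gamma,\sigma)\,\|x_0\|\,N^{-1/2+\varepsilon},$$
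*where $c(\gamma,\sigma)>0$.*

*Proof.* The first inequality is contained in Lemma 3.3(i). Put
$$s=\frac\sigma4,\qquad\theta=\frac s{1-s+s^2},\qquad\beta=\frac{1-s}{1-s+s^2}.$$
Then $\theta\ge s$, $\ 12/13\le\beta<1$, and
$$1-\beta=s\theta=\theta-s\beta.\tag{3.18}$$
Let $h=\gamma\beta$ under (PC) and $h=1$ under (T). Set
$$\lambda=\beta-\frac h2\in\Big(0,1-\frac\gamma2\Big],\qquad\alpha=\min\Big\{\frac14,\frac{s^4}{4C_0\lambda^2}\Big\}.$$
For a suitable absolute $c_0$ we have $\alpha\ge2\varepsilon$. By Lemma 3.9(i),
$$\|a(\tau)\|^2\le\tfrac14s^4\|v(\tau)\|^2.\tag{3.19}$$
From now on, constants depend only on $\gamma$ and $\sigma$, and $\tau_*$ is taken large in terms of them.

We work in $V\times V$, with $\mathcal C=V\times\{0\}$, and identify $u\in V$ with $(u,0)$. We seek $f$ in the form
$$f(p,y)=(\Lambda p-sy,\ sp)+g(p,y).\tag{3.20}$$
The linear part is skew-adjoint and has norm at most $2s$. It therefore suffices to make $g$ monotone and $2s$-Lipschitz.

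**Step 1: The trajectory.** Set $\tau_{N+1}=\tau_*$, $\delta_{N+1}=0$ and $y_{N+1}=\theta v(\tau_*)$. Write $\ell_k,p_k,v_k,a_k$ for the values of $\ell,p,v,a$ at $\tau_k$. For $k=N,\dots,0$, take a number $\delta_k$ with $|\delta_k|\le\ell_{k+1}^{-2/3}$, to be chosen below. Define
$$h_k=h+\delta_k,\qquad\tau_k=\tau_{k+1}+h_k,\qquad u_k=\Lambda^{-1}(p_k-p_{k+1})/h_k,$$
$$y_k=\frac{v_k+a_k-(p_k-u_k)}s,\qquad b_k=y_k-s(p_k-u_k)-\frac{y_k-y_{k+1}}{h_k}.$$
Since $h/2\le h_k\le3$, every $\tau_k$ lies in $\mathcal T$. Put $x_k=(p_k,y_k)$ and prescribe
$$g(0)=g(u_k)=0,\qquad g(x_k)=(a_k,b_k),\qquad0\le k\le N.\tag{3.21}$$
For these values, substitution in (3.20) gives the exact identities
$$P_{\mathcal C}(x_k-f(x_k))=u_k,\qquad d_k=\Big(\Lambda u_k,\frac{y_k-y_{k+1}}{h_k}\Big)=\frac{x_k-x_{k+1}}{h_k}.\tag{3.22}$$
By Lemma 3.9(ii), (iii) and (3.18), up to errors $O(\ell_k^{-1-\alpha})$,
$$p_k-u_k=\Big(\beta+\frac{\delta_k}2\Big)v_k+a_k,\quad y_k=\Big(\theta-\frac{\delta_k}{2s}\Big)v_k,\quad d_k=\Big(v_k,\frac{\delta_{k+1}-\delta_k}{2sh}v_k\Big).\tag{3.23}$$
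These errors do not accumulate, because $y_k$ depends only on $\tau_k$ and $h_k$.

**Step 2: The step length.** Under (T), take $\delta_k=0$. Under (PC), we need $h_k=\gamma\beta_k$. By (3.23) and Lemma 3.9(i),
$$\frac{h_k}\gamma-\frac{\langle x_k-u_k,d_k\rangle}{\|d_k\|^2}=\Big(\frac1\gamma-\frac12\Big)\delta_k+\frac\theta{2sh}(\delta_k-\delta_{k+1})+O(\ell_k^{-1}).$$
We have $|\delta_{k+1}|\le\ell_{k+1}^{-2/3}+O(\ell_k^{-1})$ and $\gamma<2$. Hence the left side is positive at $\delta_k=\ell_{k+1}^{-2/3}$ and negative at $\delta_k=-\ell_{k+1}^{-2/3}$. It is continuous in $\delta_k$, so we can choose $\delta_k$ to make it zero.

Under either rule, (3.18) and (3.23) now give
$$y_k=\theta v_k+O(\ell_k^{-2/3-\alpha}),\qquad b_k=s\theta v_k-sa_k+O(\ell_k^{-2/3-\alpha}).\tag{3.24}$$

**Step 3: Extension of $g$.** We verify the inequality of Lemma 2.2, with $L=2s$, for every pair of data in (3.21). This also shows that (3.21) is consistent. Pairs on which $g$ vanishes need no argument.

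First consider $x_k$ and $u_j$, and let $\varrho=\min\{1,|\tau_k-\tau_j|/\ell_k\}$. If $\varrho<1$, Lemma 3.9(i)–(iii) gives
$$\langle a_k,p_j-u_j\rangle\ge-C(\varrho+\ell_k^{-1})\ell_k^{-2\alpha}.$$
If $\varrho=1$, this inner product is at least $-C\ell_k^{-\alpha}$. In both cases, adding Lemma 3.9(iv) yields
$$\langle a_k,p_k-u_j\rangle\ge-C\ell_k^{-1-2\alpha}.$$
The same bound holds with $0$ in place of $u_j$. By (3.24) and $\langle a_k,v_k\rangle=0$,
$$\begin{aligned}&2s\big(\langle a_k,p_k-u_j\rangle+\langle b_k,y_k\rangle\big)-\|a_k\|^2-\|b_k\|^2\\&\qquad\ge s^2\theta^2\|v_k\|^2-(1+s^2)\|a_k\|^2-C\ell_k^{-2/3-2\alpha}.\end{aligned}$$
By (3.19) and $\theta\ge s$, the right side is positive for large $\tau_*$.

Next consider $x_k$ and $x_j$ with $j<k$. Then $\tau_j-\tau_k\ge h/2$, so $\varrho\ge c/\ell_k$. Lemma 3.9(ii) and (3.24) give
$$\|a_k-a_j\|^2+\|b_k-b_j\|^2+\|y_k-y_j\|^2\le C(\varrho^2+\ell_k^{-4/3})\ell_k^{-2\alpha}\le C\varrho^2\ell_k^{2/3-2\alpha}.$$
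By Lemma 3.9(v),
$$2s\langle g(x_k)-g(x_j),x_k-x_j\rangle-\|g(x_k)-g(x_j)\|^2\ge\varrho^2\ell_k^{-2\alpha}\big(c\ell_k-C\ell_k^{2/3}\big)>0.$$

Now replace $V$ by the real span of $p_k,u_k,y_k,a_k,b_k,\Lambda p_k,\Lambda u_k$ for $0\le k\le N$, and replace $\Lambda$ by its compression to this span. This preserves skew-adjointness, the bound on $\|\Lambda\|$, and (3.22). Lemma 2.2 extends $g$ to the resulting space, whose dimension is at most $14(N+1)$. By (3.22) and Step 2, Algorithm 3.2 started at $x_0$ generates the prescribed points.

**Step 4: The residual.** Fix $\tau_*$ as above, independently of $N$. Since $\tau_N\le\tau_*+3$,
$$\operatorname{dist}\big(0,(\mathcal A+f)(u_N)\big)=\|\Lambda u_N\|\ge\tfrac12\|v_N\|\ge c(\gamma,\sigma).$$
On the other hand, $\omega_0\asymp N^{-1/2}$, and therefore
$$\|x_0\|^2\le C\int_{\omega_0}^\infty\omega^{2\alpha-3}d\omega+C\le CN^{1-\alpha}.$$
As $\alpha\ge2\varepsilon$, the theorem follows. □

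**Theorem 3.11.** *For the proximal and contraction method (1.2), the exponent (1.4) satisfies (1.5) for all $\gamma\in(0,2)$ and $\sigma\in(0,1)$. For Tseng's method (1.3), it satisfies (1.5) with $\gamma=1$ for all $\sigma\in(0,1)$.*

*Proof.* Positivity follows from Lemma 3.3 and Theorem 3.4. The two bounds on $1/2-\kappa$ follow from Theorems 3.10 and 3.7. □

## 4. Application

### 4.1. Application to prediction stepsize conditions

Theorem 3.4 covers the stepsize conditions used in [1, 4, 23], with no global Lipschitz assumption.

**Corollary 4.1.** *Let $\mathcal A$ be maximal monotone, $f:\mathcal H\to\mathcal H$ monotone, $\Omega\ne\emptyset$ and $\gamma\in(0,2)$. Run (1.2) with stepsizes $\mu_n\in[\underline\mu,\overline\mu]\subset(0,\infty)$ such that*
$$\langle x_n-u_n,d_n\rangle\ge c_1\|x_n-u_n\|^2,\qquad\beta_n\ge c_2$$
*for some $c_1,c_2>0$. Then $\|x_N-u_N\|\le C\operatorname{dist}(x_0,\Omega)N^{-\kappa_0}$ for all $N\ge1$, where $C,\kappa_0>0$ depend only on $\gamma,c_1,c_2,\underline\mu,\overline\mu$.*

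*Proof.* The first condition gives $\|x_n-u_n\|\le\|d_n\|/c_1$ and $\beta_n\le\max\{1,1/c_1\}$. Thus (3.1) and (3.2) hold with $w_n=d_n/\mu_n$ and $h_n=\gamma\beta_n\mu_n$. □

### 4.2. Application to inexact proximal point methods

Let $M$ be maximal monotone with a zero. With unit stepsize and no enlargement, the hybrid proximal extragradient method [14] accepts any steps satisfying
$$w_n\in M(u_n),\qquad\|x_n-u_n-w_n\|\le\sigma\|x_n-u_n\|,\qquad x_{n+1}=x_n-w_n.\tag{4.1}$$
Define its exponent $\kappa_H(\sigma)$ as in (1.4), taking the worst case over all such operators and steps.

**Corollary 4.2.** *There are absolute constants $c,C>0$ such that, for all $\sigma\in(0,1)$,*
$$\kappa_H(\sigma)>0,\qquad c\sigma^2\le\tfrac12-\kappa_H(\sigma)\le C\sigma^2.$$

*Proof.* Squaring the error condition shows that (3.2) holds, so Theorem 3.4 gives positivity. For small $\sigma$, (3.7) holds with $\gamma=1$ and $e_n=x_n-u_n-w_n$, and (3.10) gives $\mathbf E\le C\sigma^2\mathbf G$. Taking $\alpha$ to be a large multiple of $\sigma^2$ in Lemma 3.5(ii) proves the right inequality, as in Theorem 3.7.

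For the left inequality, apply Lemma 3.9 with $\lambda=1/2$, $s=1/4$ and $\alpha=\min\{1/4,\sigma^2/C_0\}$. Take $M=\Lambda$, $\tau_k=\tau_*+N+1-k$, $x_k=p(\tau_k)$ and $w_k=\Lambda u_k=x_k-x_{k+1}$. Up to errors $O(\ell_k^{-1-\alpha})$, we have $x_k-u_k=v_k+a_k$ and $w_k=v_k$. Since $a_k\perp v_k$ and $\|a_k\|\le\sigma\|v_k\|/2$, condition (4.1) holds for $k\le N$ when $\tau_*$ is large. Continue with exact proximal steps. As in Theorem 3.10, $\|w_N\|\ge c(\sigma)\|x_0\|N^{-(1-\alpha)/2}$. □

### 4.3. Application to a single variational inequality

For Tseng's method, the slow problem can be chosen independently of $N$.

**Corollary 4.3.** *For each $\sigma\in(0,1)$ there exist a solvable variational inequality over a closed subspace of a separable Hilbert space, with a monotone $\sigma$-Lipschitz mapping, and a starting point such that (1.3) with $\mu=1$ satisfies*
$$\limsup_{n\to\infty}\,n^{(1-c_0\sigma^4)/2}\,\|x_n-u_n\|=\infty.$$

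*Proof.* Take the examples of Theorem 3.10 with $N=2^j$, $j\ge1$. Rescale the $j$-th example by $f\mapsto tf(\cdot/t)$ so that its starting point has norm $1/j$. All the mappings vanish at $0$, so their Hilbert direct sum is well defined, monotone and $\sigma$-Lipschitz. Iteration (1.3) acts on each summand separately. Its residual at $n=2^j$ is therefore at least $cj^{-1}n^{-1/2+c_0\sigma^4}$. □

**Remark 4.4.** These results compare with earlier work as follows.

(i) Theorem 3.4 and Corollary 4.1 add a last-iterate rate to the weak convergence theorem of [23] and to the ergodic and best-iterate estimates of [4, 12].

(ii) On the problems of Theorem 3.10, the projected extragradient method has last-iterate residual $O(N^{-1/2})$ by [5]. Saving its second projection by means of (1.3) therefore costs a power of $N$ in the worst case.

(iii) Viewed only as an instance of (4.1), Tseng's method would be guaranteed a loss of order $\sigma^2$. Its true loss is of order $\sigma^4$.

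(iv) Our results concern the core iteration (1.2), and do not cover the inertial and anchored scheme of [1]. The lower bound is asymptotic, and the constant $c(\gamma,\sigma)$ produced by the proof is very small.

## 5. Conclusion

For solvable monotone variational inclusions with a monotone $L$-Lipschitz forward operator and a constant stepsize $\mu<1/L$, the last iterates of the proximal and contraction method and of Tseng's method have dimension-free polynomial residual rates. No admissible choice of parameters attains the worst-case exponent $1/2$ that is guaranteed for the best iterate. For each fixed relaxation parameter, the shortfall has exact order $(\mu L)^4$. The exact value of $\kappa(\gamma,\sigma)$ remains open.
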